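\documentclass[12pt,notitlepage]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The Search and Pursuit Game\\ with Equally Spaced Search Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the search and pursuit game of Alpern and Lee, location $i$ takes time $t_i$ to inspect and has capture probability $p_i$, and the searcher has total time $k$. They solved the game with $t_i=i$ and $p_1\geq\dots\geq p_n$ for the single budget $k=n$. We show that the value of this game is exactly $\min\left(p_n,\,k/\sum_i (i/p_i)\right)$ for all but $O(n\sqrt{\min(p_1/p_n,\,n)})$ positive integers $k$. This order is best possible in the worst case. Under a variance condition on the $p_i$, we find the exact threshold from which the hider should stay at location $n$. Both results come from an explicit sufficient condition that applies to integer search times in any increasing arithmetic progression. We also extend the solution for $k=n$ to an interval of small budgets.
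\end{abstract}

\section{Introduction}

A predator that has located its prey has still to catch it. Gal and Casas (2014) put both stages into one zero-sum game. A hider picks one of $n$ locations, a searcher inspects $k$ of them, and a hider found at location $i$ is captured with probability $p_i$. The value is $\min\left(\min_i p_i,\;k/\sum_i 1/p_i\right)$.

Alpern and Lee (2018) gave each location its own search time $t_i$ and made $k$ a time budget. The game is then harder, because the inspections may not fit into the budget without waste. Their main result (Proposition 4) solves the case where $t_i=i$, the $p_i$ decrease, and $k=n$ is odd. Budgets up to $n(n+1)/2$ are of interest. For budgets above $n$ they computed an example, conjectured a threshold above which the hider stays at location $n$, and expressed that threshold through the value of a smaller game.

Here we solve their game for a wide range of budgets. Let $t_i=i$ and $W=\sum_i i/p_i$. For every nonincreasing $p$, we show that the value is $k/W$ for all integers $k$ with
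\[
B\leq k\leq p_nW-B,\qquad\text{where } B=(10n+6)\sqrt{\min(p_1/p_n,\,n)},
\]
and that it is $p_n$ for $k\geq p_nW+n$. If $p_1/p_n$ is bounded, the number of budgets below the threshold is of order $n^2$, and all but $O(n)$ of them are now solved. If $p$ falls very steeply, the displayed interval may be empty. Under a variance condition, satisfied for example by $p_i=1/i$ when $n\geq61$, the threshold is exactly $\lceil p_nW\rceil$.

These statements follow from Theorem \ref{main}, which allows integer search times in any increasing arithmetic progression. The main work is to show that the searcher can achieve prescribed inspection probabilities while always using his whole budget. Section 3 applies this fact to the game, and Section 4 proves it.

\section{Literature Review}

Repeated versions of the Gal--Casas game were studied by Gal, Alpern and Casas (2015) and by Alpern, Gal, Lee and Casas (2019). Bahamondes and Dahan (2023) allow several hidden objects. In these models all inspections cost the same. For arbitrary search times, Hellerstein, Lidbetter and Pirutinsky (2019) give a fully polynomial time approximation scheme. We know of no earlier formula for the value of the game with $t_i=i$ over a range of budgets between $n$ and the threshold.

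Our problem of using the whole budget has close relatives elsewhere. Coffman et al.\ (2002) prove a perfect packing theorem for item sizes distributed uniformly on an initial interval of integers. Wang and Wang (2011, 2016) determine when random variables with monotone densities can be coupled to have a constant sum. Pebody (2018) proves a discrete result of this kind for three variables. We borrow from that work the device of writing a monotone vector as a mixture of step vectors and passing to extreme mixtures. All these results allow a size to be repeated within a sum, whereas our searcher must choose distinct locations. Hoory and Kotlar (2026) study partitions of $\{1,\dots,n\}$ into parts with equal sums. Their fractional version splits items between parts, which our searcher cannot do.

We deal with distinctness by using the commutator of a raising and a lowering operator on subsets, as in Proctor (1982). Our variation is to take the weights of the operator from a separating hyperplane. This reduces the problem to strict inequalities between coefficients of Gaussian polynomials and their products. Pak and Panova (2013) proved strict unimodality of Gaussian polynomials, outside a list of cases, by an additivity argument. Chen and Jia (2020) derived this additivity from the theorem of Sylvester (1878). Lemma \ref{onebox} below is a version of the Pak--Panova theorem that includes thin boxes, and its proof follows their method.

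\section{The Game with Equally Spaced Search Times}

Write $[m]=\{1,\dots,m\}$. Throughout, $t_1$, $\delta$ and the budget $k$ are positive integers, and
\[
t_i=t_1+(i-1)\delta,\qquad 1\geq p_1\geq\dots\geq p_n>0 .
\]
The hider chooses $i\in[n]$. The searcher chooses $A\subseteq[n]$ with $T(A)\equiv\sum_{j\in A}t_j\leq k$. The payoff to the maximizing searcher is $p_i$ if $i\in A$ and $0$ otherwise. The value is denoted by $V$, and it is nondecreasing in $k$. A mixed search strategy affects the payoff only through its \textit{inspection probabilities} $x_i=\Pr(i\in A)$, and it guarantees $\min_i p_ix_i$. Put
\[
S=\sum_{i=1}^n\frac1{p_i},\quad W=\sum_{i=1}^n\frac{t_i}{p_i},\quad K=p_nW,\quad v=\min\Big(p_n,\frac kW\Big),\quad s=vS,
\]
and, for real $z$,
\[
\tau(z)=zt_n-\delta z(z-1)/2 .
\]
For $m=0,\dots,n$, the number $\tau(m)$ is the sum of the $m$ longest search times. Note that $s\leq n$. We begin with some elementary bounds.

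\begin{lemma}\label{bounds}
We always have $V\leq v$, and $V=p_n$ if $k\geq K+t_n$. If $k\leq K$ and $V=v$, then every optimal search strategy has $x_i=v/p_i$ and uses only sets with $T(A)=k$, and moreover $\tau(\lfloor s\rfloor)\geq k$.
\end{lemma}

\begin{proof}
Hiding at $n$ concedes at most $p_n$. The hiding distribution
\[
\bar h_i=\frac{t_i}{p_iW}
\]
concedes $T(A)/W\leq k/W$ against any $A$. Hence $V\leq v$.

The vector $(p_n/p_i)_i$ lies in the polytope $\{x\in[0,1]^n:\sum t_ix_i=K\}$. Each vertex has at most one fractional coordinate, and rounding it up gives a set of total time at most $K+t_n$. A mixture of these sets guarantees $p_n$.

If $k\leq K$ and $V=v$, an optimal strategy has $x_i\geq v/p_i$. Then $k\geq\E T(A)=\sum t_ix_i\geq vW=k$, so equality holds throughout. Since $\E|A|=s$, some set with $T(A)=k$ has at most $\lfloor s\rfloor$ elements.
\end{proof}

\subsection{An example}

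Let $n=5$, $t_i=i$ and $k=9$. For $p=(.6,.6,.3,.2,.2)$ we have $W=60$ and $v=.15$. The searcher attains this by choosing $\{4,5\}$, $\{1,3,5\}$ and $\{2,3,4\}$ with probabilities $1/2$, $1/4$ and $1/4$. For $p=(.5,.4,.3,.2,.1)$ we have $W=87$ and $v=.1$, but Alpern and Lee computed $V=18/185<.1$. So the equality $V=v$ needs a hypothesis.

\subsection{The game with small $k$}

We first extend the pairing argument of Alpern and Lee.

\begin{proposition}\label{small}
Let $k\geq t_n$. Let $a\in[n]$ be the least index such that no two of the locations $a,\dots,n$ can be searched together, and put $S_a=\sum_{j\geq a}1/p_j$. If $S_a\geq S/2$, then $V=1/S_a$, and it is optimal to hide at $j\geq a$ with probability $1/(p_jS_a)$.
\end{proposition}

\begin{proof}
The stated hiding distribution concedes at most $1/S_a$. Put $x_i=1/(p_iS_a)$ for all $i$. The searcher first picks one location $j\geq a$ with probability $x_j$. If $a=1$ we are done. Otherwise $t_{a-1}+t_a\leq k$, so locations $i$ and $j$ fit together whenever $i+j\leq2a-1$.

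For each $i<a$ with $j=2a-1-i\leq n$, he adds $i$ to $\{j\}$ with conditional probability $x_i/x_j\leq1$. Every other $i<a$ fits with every $j$. Since $\sum_{i<a}x_i\leq1$, enough probability is left on singletons to add each of these $i$ with total probability $x_i$, at most one at a time. This strategy guarantees $1/S_a$.
\end{proof}

For $t_i=i$ and $n\leq k\leq2n$ we have $a=\lceil k/2\rceil$. The hypothesis always holds for $k=n$ and $k=n+1$, since then $a-1\leq n/2$. The case $k=n$ odd is Proposition 4 of Alpern and Lee.

\subsection{The game with larger $k$}

By Lemma \ref{bounds}, the value can equal $k/W$ only if the $\lfloor s\rfloor$ longest searches use up the budget. Our main result is a converse, which asks them to exceed it by a margin.

\begin{definition}
An integer $N\in\{0,\dots,n\}$ is \textbf{admissible} for $k$ if
\[
L=\frac{\tau(N)-k}{\delta}\quad\text{is an integer and}\quad L\geq\frac32(t_n+1).
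\]
\end{definition}

The following proposition is proved in Section 4.

\begin{proposition}\label{pack}
Let $0\leq x_1\leq\dots\leq x_n\leq1$ and $\sum t_ix_i=k$. Suppose $\sum x_i\geq N$ for some $N$ admissible for $k$. Then some mixture of sets with $T(A)=k$ has inspection probabilities $x$.
\end{proposition}

\begin{theorem}\label{main}
Let the search times be an increasing arithmetic progression of positive integers, and let $p$ be nonincreasing. Suppose some $N\leq s$ is admissible for $k$. Then
\begin{enumerate}
\item The value of the game is $V=\min(p_n,k/W)$.
\item The searcher has an optimal strategy that always uses total time exactly $k$. If $k\leq K$, his optimal strategies are those with $x_i=k/(p_iW)$ for all $i$.
\item An optimal strategy for the hider is $\bar h$ if $k\leq K$, and location $n$ if $k\geq K$. If $p$ is strictly decreasing, $k<K$ and $N<s$, then $\bar h$ is his only optimal strategy.
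\end{enumerate}
\end{theorem}

\begin{proof}
The vector $x_i=v/p_i$ is nondecreasing, lies in $[0,1]^n$ and has sum $s\geq N$. Also $\sum t_ix_i\leq k\leq\tau(N)\leq\tau(n)$. So some convex combination $x'$ of $x$ and $(1,\dots,1)$ has $\sum t_ix_i'=k$. Proposition \ref{pack} realizes $x'\geq x$, which guarantees $v$. With Lemma \ref{bounds} and its proof, this gives everything except the uniqueness of $\bar h$.

Under the further hypotheses of part 3, Proposition \ref{pack} applies to every $y$ near $x$ with $\sum t_iy_i=k$. An optimal $h$ has $\sum h_ip_iy_i\leq V$ for all these $y$, with equality at $y=x$. Hence $(h_ip_i)_i$ is proportional to $t$, and $h=\bar h$.
\end{proof}

The inspection probabilities are explicit, but we give no formula for the probabilities of individual sets. These can be computed by a linear program with $O(nk)$ variables, since a mixed strategy corresponds to a unit flow through the states (locations considered, time used).

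\subsection{The game with $t_i=i$ and its threshold}

Let $Y$ be a random variable on $[n]$ with $\Pr(Y\geq m)=p_n/p_{n+1-m}$. By the \textit{threshold} we mean the least integer $k$ with $V=p_n$. For $k\geq n$, hiding at location $n$ is optimal exactly from the threshold onwards.

\begin{corollary}\label{cor}
Let $t_i=i$, let $p$ be nonincreasing, and put $\rho=p_1/p_n$.
\begin{enumerate}
\item Let $k\leq K$ and $L=\tau(\lfloor s\rfloor)-k$. Then $V=k/W$ if $L\geq\frac32(n+1)$, and $V<k/W$ if $L<0$.
\item Let $B=(10n+6)\sqrt{\min(\rho,n)}$. Then $V=k/W$ for $B\leq k\leq K-B$. Hence $V=\min(p_n,k/W)$ for all but at most $2B+n+1$ positive integers $k$.
\item If $\Var Y\geq5n+5$, the threshold is $\lceil K\rceil$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 follows from Theorem \ref{main} and Lemma \ref{bounds}. Since $\tau(s)-\tau(\lfloor s\rfloor)\leq n$, the theorem applies whenever
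\begin{equation}\label{suff}
2(\tau(s)-k)\geq5n+3 .
\end{equation}
We have $\E Y=p_nS$ and $\E\tau(Y)=K$. Put $Q=\E Y^2$. If $k=\theta K$ with $\theta\leq1$, then $s=\theta\,\E Y$ and
\begin{equation}\label{theta}
2(\tau(s)-k)=\theta Q-\theta^2(\E Y)^2\geq\theta(1-\theta)Q .
\end{equation}

Let $B\leq k\leq K-B$. Then $\theta(1-\theta)\geq B/(2K)$. As $K\leq n\E Y\leq n\sqrt Q$, the right side of (\ref{theta}) is at least $B\sqrt Q/(2n)$. Now $\sqrt Q\geq n/\sqrt\rho$, because $\Pr(Y=n)=1/\rho$. If $\rho>n$ we also have $\sqrt Q\geq K/n\geq B/n\geq\sqrt n$. So $\sqrt Q\geq n/\sqrt{\min(\rho,n)}$, and (\ref{suff}) follows. The count of exceptions uses $V=p_n$ for $k\geq K+n$.

For $k=\lceil K\rceil$ we have $s=\E Y$ and $2(\tau(s)-k)\geq\Var Y-2$. Under the hypothesis of part 3 this gives (\ref{suff}), so $V=p_n$. For $k<K$ we have $V\leq k/W<p_n$.
\end{proof}

\subsection{Illustrative examples}

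All three examples have $t_i=i$.

\textit{Capture probability inversely proportional to search time.} Let $p_i=1/i$ and $n\geq61$. Then $Y$ is uniform on $[n]$, $K=Q=(n+1)(2n+1)/6$, and $\Var Y=(n^2-1)/12\geq5n+5$. For $k\leq K$, the left side of (\ref{suff}) is $k-9k^2/(2n+1)^2$. This is concave in $k$, and it is at least $5n+3$ at both $k=7n$ and $k=K$. Hence
\[
V=\min\left(\frac1n,\ \frac{6k}{n(n+1)(2n+1)}\right)\quad\text{for every integer }k\geq7n .
\]
Proposition \ref{small} covers $n\leq k\leq\sqrt2\,n$. For $n=100$ the threshold is $3384$.

\textit{The margin $\frac32(n+1)$ cannot be lowered to $n$.} Let $n\geq26$ be even, let all $p_i$ be equal, and let $k=n(n+1)/2-(n+6)$. Then $\lfloor s\rfloor=n-3$ and $L=n$. Suppose $V=k/W$. By Lemma \ref{bounds}, the set left uninspected by an optimal searcher always has total time $n+6$, and it contains each location with probability $2(n+6)/(n(n+1))$. It contains at most one of the $n/2-2$ locations $i\geq n/2+3$. Hence $(n-4)(n+6)\leq n(n+1)$, which is false for $n>24$.

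\textit{The number of exceptions has the right order.} Let $16\leq\rho\leq n$ and $w=\lceil n/\sqrt\rho\rceil$. Take $p_i=1/\rho$ at the last $w$ locations and $p_i=1$ elsewhere. Then
\[
nS-W=\sum_i\frac{n-i}{p_i}\leq\frac{\rho w^2+n^2}2\leq\rho w^2\leq wS,
\]
so $W/S\geq n-w$. Let $m$ be an integer with $1\leq m\leq\sqrt\rho/4$, and let $(m-1)n<k<(m-\frac12)n$. Since $w\geq\sqrt\rho$, we have $k<wn/2\leq\tau(w)\leq K$. Since $mw\leq n/2$, we have $k<m(n-w)$, so $s<m$. Therefore $\tau(\lfloor s\rfloor)\leq(m-1)n<k$, and $V<v$. The formula thus fails for at least $\lfloor\sqrt\rho/4\rfloor(n/2-1)$ budgets. Taking $\rho=n$ shows that the overall bound $O(n^{3/2})$ is also attained.

\section{Search Strategies that Waste No Time}

We now prove Proposition \ref{pack}. In this section the locations are numbered in reverse order, so that location $i$ takes time $u_i=t_n-(i-1)\delta$ and $T([m])=\tau(m)$. The symbol $t_n$ still denotes the longest time, and $t_n\geq n$. We write $(a,b]=\{a+1,\dots,b\}$, and $f(A)=\sum_{i\in A}f_i$ for $f\in\mathbb R^n$.

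The vector $x$ is now nonincreasing, so $x_i=\Pr(X\geq i)$ for a random variable $X$ on $\{0,\dots,n\}$. Then
\begin{equation}\label{moments}
f\cdot x=\E f([X]),\qquad\sum x_i=\E X,\qquad k=\E\tau(X)=\tau(\E X)-\frac\delta2\Var X .
\end{equation}
By the separating hyperplane theorem, it suffices to find for each $f\in\mathbb R^n$ a set $A$ with
\begin{equation}\label{goal}
T(A)=k\quad\text{and}\quad f(A)\geq\E f([X]).
\end{equation}
Let $\ell(A)$ be the number of pairs $i<i'$ with $i\notin A$ and $i'\in A$. Moving an element one place to the right raises $\ell$ by $1$ and lowers $T$ by $\delta$. Hence
\begin{equation}\label{time}
T(A)=\tau(|A|)-\delta\ell(A).
\end{equation}

\subsection{Two counting lemmas}

The Gaussian polynomial $\Gamma_{a,b}(q)$ is the sum of $q^{\ell(A)}$ over the $a$-element subsets of $[a+b]$. Its coefficient of $q^d$ counts the partitions of $d$ into at most $a$ parts of size at most $b$. We call $a\times b$ its \textit{box}, with \textit{area} $ab$. We have $\Gamma_{a,b}=\Gamma_{b,a}$, and the coefficients are symmetric about $ab/2$.

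Say that a polynomial \textit{rises at} $d$ if its coefficient of $q^d$ exceeds that of $q^{d-1}$. Let $R(a,b)$ be the set of $d\geq0$ at which $\Gamma_{a,b}$ rises. It contains $0$.

We use the Cayley--Sylvester theorem (Sylvester (1878); see Chen and Jia (2020)). For $0\leq d\leq ab/2$, the coefficient of $q^d$ in $(1-q)\Gamma_{a,b}$ is the dimension of the space of semi-invariants of degree $b$ and weight $d$ of a binary form of degree $a$. In particular $\Gamma_{a,b}$ is unimodal. A product of nonzero semi-invariants is a nonzero semi-invariant, and degrees and weights add. Therefore
\begin{equation}\label{add}
R(a,b)+R(a,b')\subseteq R(a,b+b').
\end{equation}

\begin{lemma}\label{onebox}
Let $a,b\geq2$. Then $d\in R(a,b)$ in each of these cases:
\begin{enumerate}
\item[(i)] $d$ is even and $0\leq2d\leq ab-4$;
\item[(ii)] $a,b\geq3$, $(a,b)\neq(4,4)$, $d\geq2$ and $2d\leq ab-5$.
\end{enumerate}
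\end{lemma}

\begin{proof}
For $d\leq a$ the limit on the number of parts is no restriction. The coefficient of $q^d$ in $(1-q)\Gamma_{a,b}$ then counts partitions of $d$ into parts from $\{2,\dots,b\}$. So $R(a,2)$ contains the even numbers from $0$ to $a$, and $R(a,b)\supseteq\{0,2,3,\dots,a\}$ for $b\geq3$. This settles boxes with a side $2$.

The coefficients of $\Gamma_{4,3}$ begin $1,1,2,3,4,4,5$, so $R(4,3)\supseteq\{0,2,3,4,6\}$. Writing $b\geq2$ as a sum of twos and threes, (\ref{add}) shows that $R(4,b)$ contains the even numbers from $0$ to $2b$. For $b\geq5$ it also contains $3+R(4,b-3)$, and so the odd numbers from $3$ to $2b-3$. This settles boxes with a side $4$.

Next let $a,b\in\{3,5,6\}$ with $a\geq b$. If $b=3$, each required $d$ is at most $a$. The other three boxes follow from (\ref{add}):
\begin{align*}
R(5,5)&\supseteq\big(R(5,3)+R(5,2)\big)\cup R(5,4)\supseteq\{2,\dots,10\},\\
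R(6,5)&\supseteq R(6,3)+R(6,2)\supseteq\{2,\dots,12\},\\
R(6,6)&\supseteq R(6,4)+R(6,2)\supseteq\{2,\dots,16\}.
\end{align*}

In the remaining cases we may assume $b\geq7$, $a\geq3$ and $a\neq4$. We use induction on $a+b$. If $d\leq2a+3$, then $d$ is an element of $\{0,2,3\}\subseteq R(a,b-4)$ plus an even number between $0$ and $2a$, which lies in $R(a,4)$. Otherwise $d-2a$ satisfies for $(a,b-4)$ the same hypothesis as $d$ does for $(a,b)$, and $2a\in R(a,4)$. In both cases (\ref{add}) applies.
\end{proof}

\begin{lemma}\label{twobox}
Let $a,b\geq2$ and $a',b'\geq1$, with $e=ab\geq e'=a'b'$. If $0\leq2d\leq e+e'-5$, then $\Gamma_{a,b}\Gamma_{a',b'}$ rises at $d$.
\end{lemma}

\begin{proof}
Let $I_m=1+q+\dots+q^m$. By symmetry and unimodality, $\Gamma_{a,b}$ is a combination with positive coefficients of the $q^zI_{e-2z}$, $z\in R(a,b)$. So the product is a positive combination of the polynomials $q^{z+z'}I_{e-2z}I_{e'-2z'}$, where $z'\in R(a',b')$. Each of these is symmetric and unimodal about $(e+e')/2$, so it is enough that one of them rises at $d$. The term with $z'=0$ does so if
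\[
0\leq d-z\leq\min(e',e-2z).
\]
If $d\leq e'$, take $z=0$. Otherwise let $z$ be the even one of $d-e'$ and $d-e'+1$. Then $e-2z\geq e'+3\geq4$, and $z\in R(a,b)$ by Lemma \ref{onebox}(i).
\end{proof}

\subsection{From counting to a good search set}

For $g\in\mathbb R^n$ let $g^*=\max_{0\leq m\leq n}g([m])$. Call $m$ a \textit{peak} if $g([m])=g^*$.

\begin{lemma}\label{comm}
Let $a\leq b\leq c$ be peaks of $g$. Let $\alpha,\beta,\alpha',\beta'$ be nonnegative integers with $\alpha+\beta=b-a$ and $\alpha'+\beta'=c-b$, and let $L$ be an integer. Suppose that $\Gamma_{\alpha,\beta}\Gamma_{\alpha',\beta'}$ rises at
\[
d=\alpha\beta+\alpha'\beta'+\beta\alpha'-L .
\]
Then some set $A$ has $|A|=a+\alpha+\alpha'$, $\ell(A)=L$ and $g(A)\geq g^*$.
\end{lemma}

\begin{proof}
Take a real vector space whose orthonormal basis consists of the sets $A$ with $[a]\subseteq A\subseteq[c]$. Let $F_m$ be the span of those with $\alpha$ elements in $(a,b]$, $\alpha'$ elements in $(b,c]$, and $\ell(A)=m$. Then
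\[
\sum_m(\dim F_m)q^m=q^{\beta\alpha'}\Gamma_{\alpha,\beta}\Gamma_{\alpha',\beta'} .
\]
By symmetry of the coefficients, the hypothesis says that $\dim F_L>\dim F_{L+1}$.

For $a<i<c$, let the operator $U_i$ replace $i$ by $i+1$ in a set that contains $i$ but not $i+1$, and send every other set to zero. Its adjoint $U_i^*$ makes the reverse move. For $i\neq j$ we have $U_iU_j^*=U_j^*U_i$. Indeed, the two moves involve disjoint places if $|i-j|\geq2$, and both products vanish if $|i-j|=1$. Also $U_iU_i^*-U_i^*U_i$ multiplies $A$ by $\mathbf 1_A(i+1)-\mathbf 1_A(i)$.

Put $G_i=g^*-g([i])\geq0$ and $U=\sum_{a<i<c}\sqrt{G_i}\,U_i$. Since $G_a=G_c=0$, the operator $UU^*-U^*U$ multiplies $A$ by
\[
\sum_{a<i<c}G_i\big(\mathbf 1_A(i+1)-\mathbf 1_A(i)\big)=\sum_{i\in A\cap(a,c]}(G_{i-1}-G_i)=g(A)-g^* .
\]
Since $G_b=0$, the operator $U$ moves no element from $(a,b]$ to $(b,c]$. So it maps $F_L$ into $F_{L+1}$, and $U\psi=0$ for some nonzero $\psi=\sum\psi_AA$ in $F_L$. Then
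\[
\sum_A\psi_A^2\big(g(A)-g^*\big)=\|U^*\psi\|^2-\|U\psi\|^2\geq0 .
\]
Hence $g(A)\geq g^*$ for some $A$ with $\psi_A\neq0$.
\end{proof}

\subsection{A fixed number of inspections}

\begin{lemma}\label{fixed}
Let $N$ be admissible for $k$. If $X$ takes values in $\{0,\dots,n\}$, with $\E X=N$ and $\E\tau(X)=k$, then for every $f$ some set $A$ satisfies (\ref{goal}).
\end{lemma}

\begin{proof}
Let $L=(\tau(N)-k)/\delta$. By (\ref{moments}), $\Var X=2L\geq3n+3$.

\textit{Finding three peaks.} Maximize $\E f([Z])$ over distributions of $Z$ on $\{0,\dots,n\}$ with mean $N$ and variance $2L-9/2$. A suitable mixture of $X$ and the constant $N$ is feasible. This is a linear program with three equality constraints, which fix the total mass, $\E Z$ and $\E\tau(Z)$. A basic optimal solution has at most three support points. With one or two points its variance would be an integer, so it has exactly three, $a<b<c$, and $a<N<c$. By duality and complementary slackness there are $\lambda_1,\lambda_2$ such that $a,b,c$ are peaks of
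\[
g_i=f_i-\lambda_1-\lambda_2u_i .
\]
It suffices to find $A$ with $|A|=N$, $\ell(A)=L$ and $g(A)\geq g^*$. For then $T(A)=k$ by (\ref{time}), and $f(A)-\E f([X])=g(A)-\E g([X])\geq0$.

\textit{Choosing the boxes.} Define
\[
(P,M,H)=\begin{cases}(N-a,\;b-N,\;c-b)&\text{if }b\geq N,\\ (c-N,\;N-b,\;b-a)&\text{if }b<N,\end{cases}
\]
and $w=c-a=P+M+H$. On the support of $Z$, the products $(Z-a)(Z-b)$ and $(Z-b)(Z-c)$ are nonnegative, and $(Z-a)(Z-c)$ is nonpositive. Taking expectations gives $PM\leq\Var Z\leq P(M+H)$. By integrality,
\[
PM\leq2L-5,\qquad P(M+H)\geq2L-4 .
\]
As $2L\geq3w+3$, we get $P(w-P)\geq3w-1$. This forces $P\geq4$ and $w\geq12$.

Define integers $j\geq0$ and $r$ by
\[
2L-PM=jw+r,\qquad5\leq r\leq w+4 .
\]
Then $jw<PH$. It follows that $P'=P-j$ and $H'=H-j$ are positive, and that
\begin{equation}\label{prod}
P'H'>j(M+j).
\end{equation}
In Lemma \ref{comm}, take $(\alpha,\beta,\alpha',\beta')=(P',M+j,j,H')$ if $b\geq N$, and $(H',j,M+j,P')$ if $b<N$. In both cases $a+\alpha+\alpha'=N$ and $\beta\alpha'=j(M+j)$. The two boxes are $P'\times(M+j)$ and $H'\times j$. Call their areas $e_1$ and $e_2$. Expanding gives $e_1+e_2+2j(M+j)=PM+jw$, so the number $d$ in Lemma \ref{comm} satisfies
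\[
2d=e_1+e_2-r\leq e_1+e_2-5 .
\]
It remains to check that the product of the two Gaussian polynomials rises at $d$.

\textit{The case $j=0$.} The product is $\Gamma_{P,M}$, and $PM=2L-r\geq2w-1\geq23$. Since $P,M\leq w-1$, both $P$ and $M$ are at least $3$. Also $2d=PM-r\geq w-5\geq7$. So Lemma \ref{onebox}(ii) applies.

\textit{The case $j\geq1$.} Both areas are positive. By Lemma \ref{twobox}, we need only show that $d\geq0$ and that a box of larger area has both sides at least $2$. Since $r\leq w+4$ and $w=P'+H'+M+2j$,
\begin{equation}\label{dpos}
2d\geq(P'-1)M+(j-1)(P'+H')-2j-4 .
\end{equation}

If $j=1$, then $PM=2L-w-r\geq w-1\geq11$. The right side of (\ref{dpos}) is $(P-2)M-6$, which is nonnegative because $(P-2)M\geq PM/2>5$. Also $e_1=PM+P-M-1\geq2P+H-2>e_2$, and the sides $P-1$ and $M+1$ are at least $2$.

If $j=2$, then $P'\geq2$, and the right side of (\ref{dpos}) is at least $w-12\geq0$. If $j\geq3$, then $P'+H'\geq2j$ by (\ref{prod}), and the right side is at least $2j(j-2)-4>0$. Finally, for $j\geq2$ the only sides that can equal $1$ are $P'$ and $H'$. If $P'=1$, then (\ref{prod}) gives $H'\geq2$ and $e_2>e_1$. If $H'=1$, it gives $P'\geq2$ and $e_1>e_2$.
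\end{proof}

\subsection{A variable number of inspections}

\begin{proof}[Proof of Proposition \ref{pack}]
Fix $f$. Maximize $\E f([Z])$ over distributions of $Z$ on $\{0,\dots,n\}$ with $\E\tau(Z)=k$ and $\E Z\geq N$. The variable $X$ is feasible. Take a basic optimal solution $Z$ and put $z=\E Z$. If $z=N$, then Lemma \ref{fixed} applied to $Z$ gives (\ref{goal}).

Suppose $z>N$. Since $\tau$ is concave and $\tau(n)\geq\tau(N)$, we have $\tau(z)\geq\tau(N)$. By (\ref{moments}) and admissibility, $\Var Z\geq3t_n+3$. The inequality constraint is slack, so $Z$ has exactly two support points $a<c$, and the multiplier of that constraint is zero. Thus $a$ and $c$ are peaks of $g=f-\lambda u$ for some $\lambda$. As before, any $A$ with $T(A)=k$ and $g(A)\geq g^*$ satisfies (\ref{goal}), and now we are free to choose $|A|$.

Put $w=c-a$. Since $t_n\geq\delta(w-1)+1$,
\begin{equation}\label{var}
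(z-a)(c-z)=\Var Z\geq3t_n+3\geq3\delta(w-1)+6>3w .
\end{equation}
Hence $w\geq13$, and both $z-a$ and $c-z$ lie strictly between $3$ and $w-3$. Dividing (\ref{var}) by $z-a<w-1$ gives $c-z>3\delta+6/(w-1)$.

Let $\mu=(u_{a+1}+u_c)/2$ be the mean search time in $(a,c]$. Then $2\mu$ is an integer,
\[
\delta(w-1)<2\mu\leq2t_n-\delta(w-1),
\]
and $k=\tau(a)+(z-a)\mu$. For all real $m$,
\begin{equation}\label{chord}
\tau(m)=\tau(a)+(m-a)\mu+\frac\delta2(m-a)(c-m).
\end{equation}
Let $N'$ be the least integer congruent to $N$ modulo $\delta$ for which $r=2\mu(N'-z)/\delta$ is at least $5$. Put
\[
P=N'-a,\qquad M=c-N',\qquad L'=\frac{\tau(N')-k}\delta .
\]
Since $\tau(N')\equiv\tau(N)\equiv k\pmod\delta$, the number $L'$ is an integer. By (\ref{chord}), $2L'=PM+r$. So $r$ is an integer, and the minimality of $N'$ gives $r\leq2\mu+4$. Therefore
\[
0<N'-z<\delta+\frac4{w-1}.
\]
It follows that $P>3$ and $M>2\delta\geq2$. Using (\ref{var}) and $t_n\geq w\geq13$, we also get
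\[
PM>(z-a)M>3t_n+3-\delta(w-1)-4\geq2\mu+t_n-1\geq r+8 .
\]
Thus $d=PM-L'=(PM-r)/2$ satisfies $d\geq2$ and $2d\leq PM-5$. As $P+M=w\geq13$, the box is not $4\times4$, and $\Gamma_{P,M}$ rises at $d$ by Lemma \ref{onebox}(ii). Lemma \ref{comm} with $b=c$ gives a set with $|A|=N'$, $\ell(A)=L'$ and $g(A)\geq g^*$. By (\ref{time}), $T(A)=k$.
\end{proof}

\section{Summary}

When the search times are equally spaced and the capture probabilities are nonincreasing, the two solution types of Gal and Casas reappear under the margin condition of Theorem \ref{main}. Below the budget $K$ the hider chooses location $i$ with probability proportional to $t_i/p_i$, and above it he stays at location $n$. For $t_i=i$ this describes the solution for all but $O(n\sqrt{\min(p_1/p_n,\,n)})$ budgets, and it gives the exact threshold when $\Var Y\geq5n+5$.

We have not solved the game for every budget. For $t_i=i$ and $k\leq K$, our criterion does not decide whether $V=k/W$ when $0\leq\tau(\lfloor s\rfloor)-k<\frac32(n+1)$. Where the formula fails, we know the exact value only in the range of Proposition \ref{small} and in the trivial case $k<t_n$. Steeply falling capture probabilities, such as geometric ones, are a natural next case.

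\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alpern, S., Gal, S., Lee, V. and Casas, J. (2019). A stochastic game model of searching predators and hiding prey. \textit{J. R. Soc. Interface} 16.
\item Alpern, S. and Lee, V. (2018). A normal form game model of search and pursuit. arXiv preprint.
\item Bahamondes, B. and Dahan, M. (2023). Hide-and-seek game with capacitated locations and imperfect detection. arXiv:2301.11541.
\item Chen, W. Y. C. and Jia, I. D. D. (2020). Semi-invariants of binary forms and Sylvester's theorem. arXiv:2011.03458.
\item Coffman, E. G., Courcoubetis, C., Garey, M. R., Johnson, D. S., Shor, P. W., Weber, R. R. and Yannakakis, M. (2002). Perfect packing theorems and the average-case behavior of optimal and online bin packing. \textit{SIAM Review} 44, 95--108.
\item Gal, S., Alpern, S. and Casas, J. (2015). Prey should hide more randomly when a predator attacks more persistently. \textit{J. R. Soc. Interface} 12.
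\item Gal, S. and Casas, J. (2014). Succession of hide--seek and pursuit--evasion at heterogeneous locations. \textit{J. R. Soc. Interface} 11.
\item Hellerstein, L., Lidbetter, T. and Pirutinsky, D. (2019). Solving zero-sum games using best-response oracles with applications to search games. \textit{Operations Research} 67. arXiv:1704.02657.
\item Hoory, S. and Kotlar, D. (2026). Solvable and unsolvable instances of the equal sum partition problem. arXiv:2605.06071.
\item Pak, I. and Panova, G. (2013). Strict unimodality of $q$-binomial coefficients. \textit{C. R. Math.} 351. Corrected version: arXiv:1306.5085.
\item Pebody, L. (2018). Proof of a conjecture of Kleinberg--Sawin--Speyer. \textit{Discrete Analysis}. arXiv:1608.05740.
\item Proctor, R. A. (1982). Solution of two difficult combinatorial problems with linear algebra. \textit{Amer. Math. Monthly} 89, 721--734.
\item Sylvester, J. J. (1878). Proof of the hitherto undemonstrated fundamental theorem of invariants. \textit{Philosophical Magazine} 5, 178--188.
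\item Wang, B. and Wang, R. (2011). The complete mixability and convex minimization problems with monotone marginal densities. \textit{J. Multivariate Anal.} 102, 1344--1360.
\item Wang, B. and Wang, R. (2016). Joint mixability. \textit{Math. Oper. Res.} 41, 808--826.
\end{list}

\end{document}
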